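# A scalar test for global convergence of a resolvent-free algorithm, and its critical growth exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adamu et al. (Fixed Point Theory 26, 323–342, 2025) stated that the iteration $x_{n+1}\in x_n-\alpha_n(Kx_n+Fx_n+\theta_n(x_n-u))$ converges strongly for solvable problems with $K$ monotone Lipschitz and $F$ maximal monotone and bounded on bounded sets. This fails unless the growth of $F$ is restricted, and the classical global theorem assumes linear growth. We attach a scalar test to each growth order $r\ell(r)$ and each choice of parameters with $\theta_n\downarrow0$, $\alpha_n/\theta_n\to0$ and $\sum\alpha_n\theta_n=\infty$. If the test is passed and a solution exists, the iteration converges strongly from every starting point, also under square-summable martingale errors. Our main contribution is the converse in dimension at least two, when $\alpha_n\le\theta_n^{1+\varepsilon}$ for some $\varepsilon>0$. It holds for all such parameters if $\ell(r)=r^{o(1)}$, and for nonincreasing steps if the growth is polynomial, or regular and faster. For $\alpha_n=(n+1)^{-a}$ and $\theta_n=(n+1)^{-b}$, with $0<b<a$ and $a+b\le1$, the critical growth is $r\log^\gamma r$. Here $\gamma=a$ on the line or if $a\ge\frac12$, and $\gamma=\frac{a-b}{2(1-a-b)}$ otherwise.

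**Key Words and Phrases:** Monotone inclusion, iterative regularization, strong convergence, superlinear growth, saddle function.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 62L20, 65K15.

## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space, $K:H\to H$ is monotone and Lipschitz, and $F:H\to2^H$ is maximal monotone with domain $H$. We consider the problem

$$\text{find } x\in H \text{ such that } 0\in Kx+Fx, \tag{1.1}$$

and denote its solution set by $\Omega$. Proximal and forward-backward methods for (1.1) need a resolvent at every step. Chidume [10] asked for strongly convergent methods that need none. In response, Adamu, Kumam, Kitkuan, Yodjai and Sitthithakerngkiet [1] considered

$$\begin{cases}u,x_1\in H,\\ x_{n+1}=x_n-\alpha_n\big(Kx_n+\chi_n+\theta_n(x_n-u)\big),\quad \chi_n\in Fx_n,\end{cases} \tag{1.2}$$

with parameters in $(0,1)$ satisfying

$$\theta_n\downarrow0,\qquad \alpha_n\le\theta_n^2,\qquad \sum_n\alpha_n\theta_n=\infty,\qquad \frac{\theta_{n-1}}{\theta_n}-1=o(\alpha_n\theta_n). \tag{1.3}$$

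Their Theorem 3.1 asserts strong convergence whenever $\Omega\neq\emptyset$ and $F$ is bounded on bounded sets.

Iteration (1.2) goes back to Bruck [6], who proved a local convergence theorem, and to Bakushinskii and Polyak [4], who proved global convergence under linear growth. Further global schemes and extensions are given by Nevanlinna [14] and by Alber and Ryazantseva [2]. Chidume and Djitté [11] allow all bounded operators, but need the parameters to be small in terms of the operator and the starting point. For Lipschitz operators, random errors are treated in [13], and residual rates were obtained recently in [7, 9, 18].

**Remark 1.1.** Theorem 3.1 of [1] is not correct as stated. Its proof imposes $M\le r^2/2$, where $M$ is the supremum of the squared norm of the search direction on a ball of radius $r$. Since $M$ depends on $r$, this cannot in general be arranged.

For a counterexample, take $H=\mathbb R$, $K=0$, $Fx=x^3$, $u=0$ and $x_1=3$, with the parameters $\alpha_n=(n+1)^{-2/3}$ and $\theta_n=(n+1)^{-1/4}$ of [1, Example 4.1]. If $|x_n|\ge3\cdot2^{n-1}$, then $\alpha_nx_n^2\ge3$, so $|x_{n+1}|\ge2|x_n|$. Thus $|x_n|\to\infty$. Such overshooting is familiar in stochastic approximation (see, e.g., [3, 8]).

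The true range of validity therefore lies between linear growth and mere boundedness.

**Question 1.** For given parameters, exactly which orders of growth of $F$ guarantee that (1.2) converges from every starting point?

Theorem 3.1 below gives a scalar test that is sufficient for every growth order. In dimension at least two the test is also necessary for every growth order $r^{1+o(1)}$ and for **all** parameters satisfying (1.3), however irregular the steps are. For polynomial or faster regular growth, it is necessary when the steps are also nonincreasing. The growth classes are defined in Definition 2.1. We do not use the last condition of (1.3).

The main new ingredient is a convex-concave function of two variables (Lemma 2.5). Its saddle operator drives the iterates to infinity even when the steps are too short for the overshooting of Remark 1.1. As a consequence, the answer to Question 1 depends on $\theta_n$ as well as on $\alpha_n$, and it can differ between the line and the plane. Section 4 computes it for power parameters in every dimension. To our knowledge, neither the necessity theorem nor the exponent $\frac{a-b}{2(1-a-b)}$ appears in the literature.

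## 2. Preliminaries

We always assume that $\alpha_n,\theta_n\in(0,1)$ and

$$\{\theta_n\}\text{ is nonincreasing},\qquad \theta_n\to0,\qquad \frac{\alpha_n}{\theta_n}\to0,\qquad \sum_n\alpha_n\theta_n=\infty. \tag{A}$$

These conditions follow from (1.3). We write $q_n=\sup_{m\ge n}\alpha_m/\theta_m$ and $t_+=\max\{t,0\}$.

**Definition 2.1.** A *gauge* is a continuous nondecreasing function $\ell:[0,\infty)\to[1,\infty)$. For $C\ge1$, put
$$\ell_C(r)=C\,\ell\big((2+r)^C\big).$$
The operator $F$ *has growth $\ell$* if there is $C\ge1$ such that
$$\|\chi\|\le(1+\|x\|)\,\ell_C(\|x\|)\qquad\text{for all }x\in H,\ \chi\in Fx.$$
A gauge is *slow* if $\ell(r)=r^{o(1)}$ as $r\to\infty$. It is *fast* if $\ell^2\le\ell_C$ for some $C$.

The gauges $1$, $\log^\gamma(e+r)$ and $1+r$ describe linear growth, growth $O(r\log^\gamma r)$ and polynomial growth, respectively. If $\log\ell(r)/\log r$ is eventually monotone, then $\ell$ is slow or fast. Indeed, either this ratio tends to $0$, or $\ell(r)^2\le\ell(r^3)$ for large $r$. If $\ell$ is fast, every power of $\ell_C$ is bounded by some $\ell_{C'}$.

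Given a gauge and $C\ge1$, define $r_n=r_n(C)>0$ by

$$r_1=C,\qquad r_{n+1}^2=r_n^2\Big[(1-\alpha_n\theta_n)^2+\alpha_n^2\,\ell_C(r_n)^2\Big]. \tag{2.1}$$

Our test is the condition

$$\{r_n(C)\}\text{ is bounded for every }C\ge1. \tag{T}$$

The following standard facts identify the limit of the iteration.

**Lemma 2.2** ([5, 15]). *The operator $T=K+F$ is maximal monotone, and $\Omega$ is closed and convex. If $\Omega\ne\emptyset$, then $(I+\eta^{-1}T)^{-1}u\to P_\Omega u$ strongly as $\eta\downarrow0$.*

We need a version of Xu's lemma [19] in which the errors may change sign.

**Lemma 2.3.** *Suppose that $D_{n+1}\le(1-t_n)D_n+t_n\delta_n+c_n$ for large $n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\sum c_n$ converges. Then $\limsup D_n\le\limsup\delta_n$.*

*Proof.* Put $e_n=\sum_{j\ge n}c_j$ and $D_n'=D_n+e_n$. Then $e_n\to0$ and $D'_{n+1}\le(1-t_n)D_n'+t_n(\delta_n+e_n)$. For $\delta>\limsup\delta_n$, we eventually have $(D'_{n+1}-\delta)_+\le(1-t_n)(D_n'-\delta)_+$. Hence $(D_n'-\delta)_+\to0$. □

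The recursion (2.1) can behave in only two ways.

**Lemma 2.4.** *For each $C$, either $r_n\to0$, or $r_n\to\infty$ and*
$$q_n\,\ell_C(r_n)^2>1\quad\text{for all }n. \tag{2.2}$$

*Proof.* If (2.2) holds, then $r_n\to\infty$ because $q_n\to0$. Otherwise $q_N\ell_C(r_N)^2\le1$ for some $N$. By induction, for $n\ge N$ the bracket in (2.1) is at most $(1-\alpha_n\theta_n)^2+\alpha_n\theta_n\le1$. Thus $\{r_n\}$ is bounded and $q_n\ell_C(r_n)^2\to0$. The bracket is then eventually at most $1-\alpha_n\theta_n$, so $r_n\to0$. □

Recursion (2.1) is the one satisfied by $\|x_n\|$ when (1.2), with $u=0$, is applied to a planar rotation field of angular speed $\ell_C(\|x\|)$. That field is not monotone when $\ell$ is unbounded. The next lemma constructs a monotone substitute for it.

**Lemma 2.5.** *Let $h:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $h(t)/t$ nonincreasing. There is a monotone map $G:\mathbb R^2\to\mathbb R^2$ with*
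$$G0=0,\qquad \|Gx\|\le7(1+\|x\|)\,h(1+\|x\|),$$
*and with the following property. Let $x=(\lambda,y)$, where $\lambda\ge0$ and $r=\|x\|\ge16$. Write $v=(v',v'')=Gx$, and let $v^\perp$ be the component of $v$ orthogonal to $x$. Then*

(i) $v'\le2\lambda\,h(\sqrt r)/\sqrt r$;

(ii) $\langle v,x\rangle/r+3v'\le4\sqrt r\,h(\sqrt r)$;

(iii) $\|v^\perp\|\ge r\,h(\sqrt r)/16$.

*Proof.* Write $t=|y|$, and let $\operatorname{sgn}0=1$. For $R\ge0$, define
$$L_R(\lambda,y)=\tfrac12(\lambda+R)^2-\tfrac12\big(\lambda+\max\{t,R\}\big)_+^2+(\lambda-R^2)_+(R-t)_+ .$$
Up to sign and a shift of the multiplier, the first two terms form Rockafellar's augmented Lagrangian [17] for the constraint $(|y|-R)_+\le0$. The right derivatives are
$$\partial_\lambda^+L_R=\lambda+R-(\lambda+\max\{t,R\})_++\mathbf 1_{\{\lambda\ge R^2\}}(R-t)_+,$$
$$-\partial_t^+L_R=\begin{cases}(\lambda-R^2)_+,&t<R,\\(\lambda+t)_+,&t\ge R.\end{cases}$$
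The first is nondecreasing in $\lambda$. The second is nonnegative and nondecreasing in $t$. So $L_R$ is convex in $\lambda$ and concave in $y$. The map
$$G_R=\big(\partial_\lambda^+L_R,\ -\operatorname{sgn}(y)\,\partial_t^+L_R\big)$$
is a selection of its saddle subdifferential, and is therefore monotone [16].

By the formulas above, $G_R0=0$, and $G_Rx=0$ if $R>1+\|x\|$. For $R\le1+\|x\|$ we have $\|G_Rx\|\le7(1+\|x\|)$. Let $\nu$ be the measure on $[0,\infty)$ with $\nu([0,s])=h(s)$, and set
$$Gx=\int G_Rx\,d\nu(R).$$
Then $G$ is monotone, $G0=0$, and the stated growth bound holds.

Now let $\lambda\ge0$ and $r\ge16$. Put $J=(t,\sqrt\lambda\,]$, which may be empty. Then $v=(\beta-S,\ \operatorname{sgn}(y)\,m)$, where
$$S=\int_0^th(s)\,ds,\qquad \beta=\int_J(R-t)\,d\nu,\qquad m=(\lambda+t)h(t)+\int_J(\lambda-R^2)\,d\nu .$$
Since $h(s)/s$ is nonincreasing, $S\ge th(t)/2$. Also $\beta\le\sqrt r\,h(\sqrt r)$.

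If $\beta>0$, then $t<\sqrt\lambda\le\sqrt r$, so $\lambda^2\ge r^2-r\ge r^2/4$. As $v'\le\beta$, this proves (i).

For (ii), use $\lambda+t\le\sqrt2\,r$ to obtain
$$\begin{aligned}\frac{\langle v,x\rangle}r+3v'&=\Big(\frac\lambda r+3\Big)(\beta-S)+\frac{tm}r\\&\le4\beta-\tfrac32th(t)+\sqrt2\,th(t)+t\,\nu(J)\\&\le4\int_JR\,d\nu\le4\sqrt r\,h(\sqrt r).\end{aligned}$$

For (iii), note that $r\|v^\perp\|=|\lambda m+tS-t\beta|$. For each $R\le\sqrt{\lambda/2}$ we have $-\partial_t^+L_R\ge\lambda/2$, so $m\ge\frac\lambda2h(\sqrt{\lambda/2})$. At least one of $\lambda$ and $t$ is $\ge r/\sqrt2$. Hence
$$\lambda m+tS\ge\frac{r^2}4h\big(\sqrt r/2\big)\ge\frac{r^2}8h(\sqrt r).$$
Finally, $t\beta\le r\,h(\sqrt r)\le r^2h(\sqrt r)/16$, which gives (iii). □

## 3. Main result

In the convergence statement we allow errors in the evaluations:

$$x_{n+1}=x_n-\alpha_n\big(Kx_n+\chi_n+\xi_n+\theta_n(x_n-u)\big),\qquad\chi_n\in Fx_n. \tag{3.1}$$

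Here $u$ and $x_1$ are deterministic, $\{\mathcal F_n\}$ is a filtration, $\chi_n$ is strongly $\mathcal F_n$-measurable, and $\xi_n$ is strongly $\mathcal F_{n+1}$-measurable. We write $E_n$ for conditional expectation given $\mathcal F_n$, defined on each event $\{\|x_n\|\le R\}$. We assume that, for some $c\ge1$ and some numbers $\sigma_n\in[0,1]$,

$$E_n\xi_n=0,\qquad E_n\|\xi_n\|^2\le\sigma_n^2(1+\|x_n\|)^2\ell_c(\|x_n\|)^2,\qquad\sum_n\alpha_n^2\sigma_n^2<\infty. \tag{N}$$

The choice $\sigma_n=0$ gives (1.2).

**Theorem 3.1.** *Assume (A), and let $\ell$ be a gauge.*

(a) *Suppose that (T) holds. If $F$ has growth $\ell$ and $\Omega\ne\emptyset$, then for all $u,x_1\in H$ every sequence (1.2) converges strongly to $P_\Omega u$. Under (N), the sequence (3.1) does so almost surely.*

(b) *Suppose that (T) fails, that $\dim H\ge2$, and that $\alpha_n\le\theta_n^{1+\varepsilon}$ for some $\varepsilon>0$ and all $n$. Suppose also that either $\ell$ is slow, or $\ell$ is fast and $\{\alpha_n\}$ is nonincreasing. Then there is a maximal monotone $F$ of growth $\ell$, with $0\in F0$, and a sequence (1.2) with $K=0$ and $u=0$, such that $\|x_n\|\to\infty$.*

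*Proof of (a).* Put
$$p=P_\Omega u,\qquad v_n=Kx_n+\chi_n,\qquad g_n=v_n+\theta_n(x_n-u).$$
Let $B$ be the closed ball with centre $p$ and radius $\|u-p\|+1$, and let $d_n=\operatorname{dist}(x_n,B)$.

*Step 1: two one-step estimates.* The vector $x_n-P_Bx_n$ is a nonnegative multiple of $x_n-p$, and $\langle v_n,x_n-p\rangle\ge0$. Since $u\in B$, it follows that
$$\langle g_n,x_n-P_Bx_n\rangle\ge\theta_nd_n^2. \tag{3.2}$$
By the growth assumptions, there is $c_1\ge1$ such that
$$\|g_n\|^2+E_n\|\xi_n\|^2\le d_n^2\,\ell_{c_1}(d_n)^2\quad\text{on }\{d_n\ge1\}. \tag{3.3}$$
Expanding the right side of $d_{n+1}^2\le\|x_{n+1}-P_Bx_n\|^2$, we obtain
$$E_nd_{n+1}^2\le d_n^2\big[(1-\alpha_n\theta_n)^2+\alpha_n^2\ell_{c_1}(d_n)^2\big]\quad\text{on }\{d_n\ge1\}. \tag{3.4}$$

Next, put $\tilde x_n=x_n-\alpha_ng_n$. Since $2\langle x_n-u,x_n-p\rangle\ge\|x_n-p\|^2-\|u-p\|^2$,
$$\|\tilde x_n-p\|^2\le(1-\alpha_n\theta_n)\|x_n-p\|^2+\alpha_n\theta_n\|u-p\|^2+\alpha_n^2\|g_n\|^2. \tag{3.5}$$
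For $R\ge1$, choose $M_R$ such that $\|g_n\|^2\le M_R$ and $E_n\|\xi_n\|^2\le M_R\sigma_n^2$ on $\{d_n\le R\}$, for all $n$. If $q_nM_R\le1$, then (3.5) gives $\operatorname{dist}(\tilde x_n,B)\le d_n$ on this event. Expanding $\|x_{n+1}-P_B\tilde x_n\|^2$ now yields
$$E_nd_{n+1}^2\le d_n^2+M_R\alpha_n^2\sigma_n^2\quad\text{on }\{d_n\le R\},\text{ provided }q_nM_R\le1. \tag{3.6}$$

*Step 2: almost surely, $d_n\le1$ infinitely often.* Fix $m$, $R$ and $C\ge c_1$. Let $\tau$ be the first $n\ge m$ such that $d_n\le1$ or $d_n>r_n(C)$. By (T) and Lemma 2.4, $r_n(C)\to0$, so $\tau$ is bounded. By (2.1) and (3.4),
$$Z_n=\mathbf 1_{\{d_m\le R\}}\,d_{n\wedge\tau}^2/r_{n\wedge\tau}^2,\qquad n\ge m,$$
is a nonnegative supermartingale. On the event
$$\{d_m\le R,\ d_n>1\text{ for all }n\ge m\}$$
we have $Z_\tau>1$. This event therefore has probability at most $R^2/r_m(C)^2$. It does not depend on $C$, while $r_m(C)\ge C\prod_{j<m}(1-\alpha_j\theta_j)\to\infty$ as $C\to\infty$. Hence it is null. Taking the union over all integers $m$ and $R$ proves the claim.

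*Step 3: almost surely, $\{x_n\}$ is bounded.* Fix $R>1$, and choose $m$ with $q_mM_R\le1$ and $M_R\sum_{n\ge m}\alpha_n^2\sigma_n^2\le1$. Let $\tau$ now be the first $n\ge m$ with $d_n\le1$, and let $\tau'$ be the first $n>\tau$ with $d_n>R$. By Step 2, $\tau$ is almost surely finite.

On $\{\tau=j\}$, inequality (3.6) gives $E_jd_{n\wedge\tau'}^2\le2$ for all $n\ge j$. So the event $\{\tau'<\infty\}$ has probability at most $2/R^2$. The same bound holds for the probability that $\{x_n\}$ is unbounded. Now let $R\to\infty$.

*Step 4: convergence.* Fix $\eta>0$, and let $y=(I+\eta^{-1}T)^{-1}u$, so that $\eta(u-y)\in Ty$. For $n$ with $\theta_n\le\eta$, set
$$z_n=\Big(1-\frac{\theta_n}\eta\Big)p+\frac{\theta_n}\eta\,y.$$
Combining the monotonicity inequalities at $p$ and at $y$ with these weights gives $\langle v_n,x_n-z_n\rangle\ge\theta_n\langle u-y,x_n-y\rangle$. Since $\|z_n-y\|\le\|p-y\|$, we get
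$$\begin{aligned}\frac2{\theta_n}\langle g_n,x_n-z_n\rangle&\ge2\langle u-y,z_n-y\rangle+2\langle x_n-y,x_n-z_n\rangle\\&\ge\|x_n-z_n\|^2-\delta_\eta,\end{aligned}$$
where $\delta_\eta=\|y-p\|^2+2\|y-p\|\,\|u-y\|$. Thus $D_n=\|x_n-z_n\|^2$ satisfies
$$D_{n+1}\le(1-\alpha_n\theta_n)D_n+\alpha_n\theta_n\big(\delta_\eta+2q_n\|g_n\|^2\big)+e_n,$$
with
$$e_n=-2\alpha_n\langle\xi_n,x_n-z_n\rangle+2\alpha_n^2\|\xi_n\|^2+\big(\|x_{n+1}-z_{n+1}\|^2-\|x_{n+1}-z_n\|^2\big).$$

Multiply the first two terms of $e_n$ by $\mathbf 1_{\{d_n\le R\}}$. By (N), the first then gives the increments of an $L^2$-bounded martingale, and the second has summable expectations. By Step 3, both original series converge almost surely. The third term is $O(\theta_n-\theta_{n+1})$ along a bounded orbit, so it is absolutely summable.

Since $\{g_n\}$ is almost surely bounded, Lemma 2.3 gives $\limsup D_n\le\delta_\eta$. As $z_n\to p$, we conclude that $\limsup\|x_n-p\|^2\le\delta_\eta$ almost surely. By Lemma 2.2, $\delta_{1/j}\to0$ as $j\to\infty$. This proves (a).

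*Proof of (b).* Fix $C$ for which $\{r_n\}$ is unbounded, and put $\omega_n=\ell_C(r_n)$. By Lemma 2.4, $r_n\to\infty$ and $q_n\omega_n^2>1$ for all $n$.

*Case 1: $\ell$ is fast and $\{\alpha_n\}$ is nonincreasing.* Here $q_n\le\alpha_n^{\varepsilon/(1+\varepsilon)}$. Hence $\alpha_n\omega_n^k>1$, where $k=2+2/\varepsilon$. The map $Fx=3\ell_C(\|x\|)^kx$ is the gradient of a convex $C^1$ function, and it has growth $\ell$. Start with $\|x_1\|=r_1$. If $\|x_n\|\ge r_n$, then
$$\|x_{n+1}\|\ge(3\alpha_n\omega_n^k-1)r_n\ge(1+\alpha_n\omega_n)r_n\ge r_{n+1}.$$
Therefore $\|x_n\|\to\infty$.

*Case 2: $\ell$ is slow.* We first construct the operator. For $t>0$, let
$$h(t)=100\sup_{s\ge1}\frac{\ell_C(s^2t^2)}s=100\,t\sup_{w\ge t}\frac{\ell_C(w^2)}w,$$
and let $h(0)=h(0+)$. This function is finite because $\ell$ is slow. It is nondecreasing and $h(t)/t$ is nonincreasing, so it is continuous. Treating $s\le1+t$ and $s>1+t$ separately gives
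$$100\,\ell_C(t^2)\le h(t)\le100\,\ell_C\big((1+t)^4\big)+100\sup_{s\ge1}\frac{\ell_C(s^4)}s. \tag{3.7}$$
In particular, $h\le\ell_{C'}$ for some $C'$, and $h(t)=t^{o(1)}$ as $t\to\infty$.

Take $G$ from Lemma 2.5. Identify $\mathbb R^2$ with a subspace of $H$, with orthogonal projection $Q$. Let $F$ be a maximal monotone extension of the monotone map $GQ$. For $\chi\in Fx$ and every unit vector $e$,
$$\langle\chi,e\rangle\le\langle GQ(x+e),e\rangle\le7(2+\|x\|)\,h(2+\|x\|).$$
So $F$ has growth $\ell$, and $0\in F0$. We run (1.2) in $\mathbb R^2$ with $\chi_n=Gx_n$, and write $x_n=(\lambda_n,y_n)$.

Since $q_n\le\theta_n^\varepsilon$, inequality (2.2) gives
$$1/\theta_n\le\omega_n^{2/\varepsilon}. \tag{3.8}$$
As $\ell$ is slow, there is $R_*\ge16$ such that
$$64\,h(\sqrt r)\,\ell_C(r)^{2/\varepsilon}\le(1-\theta_1)^2r^{1/4}\qquad\text{for }r\ge R_*. \tag{3.9}$$
Choose $A\ge6$ with $Ar_n\ge6R_*$ for all $n$, and start at $x_1=(Ar_1,0)$. Define
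$$W_n=\|x_n\|+3\lambda_n,\qquad\Phi(w)=w_+^2+w_+^{7/4}.$$
The second term of $\Phi$ serves to absorb the error in Lemma 2.5(ii). We prove by induction that
$$\lambda_n\ge0\qquad\text{and}\qquad\Phi(W_n)\ge A^2r_n^2. \tag{3.10}$$

This is clear for $n=1$. Assume it for $n$, and write $r=\|x_n\|$, $v=Gx_n$ and $z=1-\alpha_n\theta_n$. Note that $1-\theta_1\le z<1$. From (3.10) we have $W_n\ge1$ and $r\le W_n\le4r$. Hence
$$\Phi(W_n)\le32r^2,\qquad r\ge Ar_n/6\ge\max\{r_n,R_*\}. \tag{3.11}$$
Lemma 2.5(i) and (3.9) give
$$\lambda_{n+1}=z\lambda_n-\alpha_nv'\ge\lambda_n\big(1-\theta_1-2h(\sqrt r)/\sqrt r\big)\ge0.$$

The component of $x_{n+1}$ along $x_n/r$ is $\rho=zr-\alpha_n\langle v,x_n\rangle/r$, and $\|x_{n+1}\|^2=\rho^2+\alpha_n^2\|v^\perp\|^2$. Put $P=\rho+3\lambda_{n+1}$. Because $\lambda_{n+1}\ge0$ and $\|x_{n+1}\|\ge\rho$, we have $W_{n+1}^2\ge P^2+\alpha_n^2\|v^\perp\|^2$. Therefore
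$$\Phi(W_{n+1})\ge\Phi(P)+\alpha_n^2\|v^\perp\|^2. \tag{3.12}$$

We estimate the two terms on the right. By Lemma 2.5(ii), (3.8), (3.9) and (3.11),
$$P\ge zW_n-(1-z)\frac{4\sqrt r\,h(\sqrt r)}{\theta_n}\ge zW_n-\frac{(1-z)z^2}{16}W_n^{3/4}.$$
The function $\Phi$ is convex and nondecreasing, and $\Phi'(zW_n)\le4W_n$. Also $z^{7/4}-z^2=z^2(z^{-1/4}-1)\ge z^2(1-z)/4$. Consequently,
$$\Phi(P)\ge\Phi(zW_n)-\frac{(1-z)z^2}4W_n^{7/4}\ge z^2\Phi(W_n).$$
For the other term, Lemma 2.5(iii), (3.7) and (3.11) yield
$$\|v^\perp\|^2\ge\Big(\frac{100}{16}\Big)^2r^2\omega_n^2\ge\omega_n^2\,\Phi(W_n).$$
Inserting both bounds in (3.12), we get
$$\Phi(W_{n+1})\ge(z^2+\alpha_n^2\omega_n^2)\,\Phi(W_n)\ge A^2r_{n+1}^2.$$
This proves (3.10). By (3.11), $\|x_n\|\ge r_n\to\infty$. □

**Remark 3.2.** Step 4 needs no bound on the rate at which $\theta_n$ varies. It is a discrete counterpart of the continuous-time theorem of Cominetti, Peypouquet and Sorin [12].

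**Remark 3.3.** The obstruction in (b) disappears if the algorithm may be changed. Let $F$ be bounded on bounded sets, let $\Omega\ne\emptyset$, and in (1.2) reset $x_{n+1}=u$ whenever $\alpha_n\|g_n\|^2>\theta_n$. By (3.5) the orbit is bounded. So only finitely many resets occur, and Step 4 gives $x_n\to P_\Omega u$. Safeguards of this kind are known (see [8]). Theorem 3.1 tells us when they are needed.

## 4. Illustrations and applications

In this section the evaluations are exact. We put
$$m_F(r)=\sup\{\|\chi\|:\chi\in Fx,\ \|x\|\le r\}.$$

### 4.1. Power parameters

**Corollary 4.1.** *Let $\alpha_n=(n+1)^{-a}$ and $\theta_n=(n+1)^{-b}$, where $0<b<a$ and $a+b\le1$. Set*
$$\gamma=\begin{cases}a,&\text{if }\dim H=1\text{ or }a\ge\frac12,\\[1mm]\dfrac{a-b}{2(1-a-b)},&\text{if }\dim H\ge2\text{ and }a<\frac12.\end{cases}$$

(i) *If $m_F(r)=o(r\log^\gamma r)$ and $\Omega\neq\emptyset$, then every sequence (1.2) converges strongly to $P_\Omega u$.*

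(ii) *There is a solvable problem with $K=0$ and $m_F(r)=O(r\log^\gamma r)$ for which a sequence (1.2) satisfies $\|x_n\|\to\infty$.*

*Proof.* Condition (A) holds, $q_n=(n+1)^{b-a}$, and $\alpha_n=\theta_n^{a/b}$.

We begin with an estimate for scalar sequences. Suppose that $s_n\to\infty$, that $0\le\omega_n=o(s_n^\gamma)$, and that eventually
$$s_{n+1}-s_n\le\tfrac12\log(1+\alpha_n^2\omega_n^2).$$
If $a\ge\frac12$, then $\log(1+t^2)\le2t^{1/a}$ for $t\ge0$. So $s_{n+1}\le s_n(1+o(1/n))$, and $s_n\le n^{o(1)}$. If $a<\frac12$, then $0<\gamma<\frac12$, and concavity gives $s_{n+1}^{1-2\gamma}-s_n^{1-2\gamma}\le o(n^{-2a})$. So $s_n^{1-2\gamma}=o(n^{1-2a})$. In summary,
$$\omega_n\le n^{o(1)}\ \text{ if }a\ge\tfrac12,\qquad\omega_n=o\big(n^{\gamma(1-2a)/(1-2\gamma)}\big)\ \text{ if }a<\tfrac12. \tag{4.1}$$
The last exponent equals $(a-b)/2$ if $\dim H\ge2$, and equals $a$ if $\dim H=1$.

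(i) The function
$$\ell(r)=1+\int_r^{r+1}\sup_{s\le t}\frac{m_F(s)}{1+s}\,dt$$
is a gauge, $\ell(r)=o(\log^\gamma r)$, and $F$ has growth $\ell$.

Suppose first that $\dim H\ge2$ or $a\ge\frac12$. If (T) failed for some $C$, then (4.1), with $s_n=\log r_n$ and $\omega_n=\ell_C(r_n)$, would give $q_n\omega_n^2\to0$. This contradicts (2.2), so Theorem 3.1(a) applies.

Now let $H=\mathbb R$ and $a<\frac12$. Steps 1 and 4 above do not use (T). If $\liminf d_n<\infty$, then (3.6) makes the orbit bounded, and Step 4 gives convergence. Suppose instead that $d_n\to\infty$. By (3.4), we may apply (4.1) to $s_n=\log d_n$ and $\omega_n=\ell_{c_1}(d_n)$. Thus $\alpha_n\omega_n\to0$, and (3.3) gives $\alpha_n|g_n|\le d_n$ for large $n$. By (3.2), $g_n$ has the sign of $x_n-P_Bx_n$. Hence $d_{n+1}\le d_n$ eventually, a contradiction.

(ii) For $H=\mathbb R$, take $Fx=4x\log^a(e+|x|)$, $u=0$ and $x_1=8$. If $\log|x_n|\ge n+1$, then $|x_{n+1}|\ge3|x_n|$. Divergence follows by induction.

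For $\dim H\ge2$, take the slow gauge $\ell(r)=\log^\gamma(e+r)$ and $C=8$. Let $\kappa=1$ if $a\ge\frac12$, and $\kappa=1-a-b$ otherwise. In both cases $2\gamma\kappa-2a=\kappa-1$, and $w_n=(n+1)^{\kappa-1}$ satisfies $\alpha_n\theta_n\le w_n\le1$.

We claim that $\log r_n\ge(n+1)^\kappa$. This holds for $n=1$. If it holds for $n$, the bracket in (2.1) is at least $1-2w_n+64w_n\ge e^{2w_n}$. Hence
$$\log r_{n+1}\ge(n+1)^\kappa+w_n\ge(n+2)^\kappa.$$
So (T) fails, and Theorem 3.1(b) applies. □

**Example 4.2.** For the parameters $a=\frac23$, $b=\frac14$ of [1, Example 4.1], the critical growth is $r\log^{2/3}r$ in every dimension.

Now take $a=\frac25$. Both $b=\frac1{10}$ and $b=\frac15$ satisfy (1.3). In dimension at least two, their critical exponents are $\frac3{10}$ and $\frac14$, respectively. Consider solvable problems with $m_F(r)=O(r\log^{1/4}r)$. The first choice converges for all of them, in every Hilbert space. The second converges for all of them on the line, but diverges for one in the plane. The steps $\alpha_n$ are the same in both cases, so no condition on the steps alone can characterize convergence.

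### 4.2. Polynomial growth

**Corollary 4.3.** *Assume (A), let $\{\alpha_n\}$ be nonincreasing, and let $\alpha_n\le\theta_n^{1+\varepsilon}$ for some $\varepsilon>0$. Then every sequence (1.2) converges strongly, for every solvable problem with $F$ of polynomial growth, if and only if*
$$\limsup_{n\to\infty}\frac1n\log\log\frac1{\alpha_n}=\infty .$$

*Proof.* Take $\ell(r)=1+r$. Case 1 in the proof of Theorem 3.1(b) is valid in every dimension. So it suffices to show that (T) fails exactly when $\log(1/\alpha_n)\le\Lambda^n$ for some $\Lambda\ge1$ and all $n$.

By (2.1), $\log(2+r_n)$ grows at most exponentially in $n$, and so does $\log\ell_C(r_n)$. If (T) fails, then $\alpha_n\ell_C(r_n)^k>1$ for some $C$, as in Case 1, and such a $\Lambda$ exists.

Conversely, given $\Lambda$, take $C=e^{2\Lambda}$. As long as $r_n\ge1$, we have $\log r_{n+1}\ge C\log r_n-\Lambda^n$. Induction gives $\log r_n\ge2\Lambda^n$, so (T) fails. □

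## 5. Conclusion

Theorem 3.1 replaces the boundedness hypothesis of [1] by the test (T), which is sufficient for every growth order and tolerates martingale errors. For all parameters allowed in [1] and all slow gauges, the test is also necessary in dimension at least two. In that range, exact evaluations of planar saddle operators already determine whether the iteration converges for the whole growth class in every Hilbert space, with or without the errors (N).

We have not proved necessity without the condition $\alpha_n\le\theta_n^{1+\varepsilon}$, for fast gauges with non-monotone steps, or for gauges that are neither slow nor fast.
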